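\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{How Far Ahead Can Sample-Average Approximation Plan?\\
A Sharp Threshold in Multi-Period Inventory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze sample-average approximation (SAA) for $T$-period lost-sales inventory control with time-varying costs and i.i.d.\ demand, when $n$ uncensored observations are pooled into one empirical distribution. Its per-period sub-optimality gap was known to have the optimal order $n^{-1/2}$ once $n\gtrsim T^4$. We prove that, at every horizon, the worst-case expected gap equals
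\[
n^{-\min\{1/2,\;n/(n+T)\}+o(1)} .
\]
Thus SAA keeps the optimal exponent exactly as long as it plans no further ahead than its data reach back. For $T$ proportional to $n$ we also find the exact exponent at every polynomially small failure probability. Over unrestricted horizons the gap of SAA is $1/\log n$, up to a factor $\log\log n$, whereas shifting the empirical CDF upward gives $O(\sqrt{\log n/n})$. The upward bias, which was proposed to cope with censoring, therefore yields an exponential saving in samples even when nothing is censored.
\end{abstract}

\section{Introduction}

In multi-period inventory control with independent demands, dynamic programming (DP) produces an optimal base-stock policy \citep{zipkin}. When the demand distribution is unknown, the default method is sample-average approximation (SAA): solve the same DP under the empirical distribution. Its guarantees have improved steadily \citep{lrs,cheung}. If every period has its own independent batch of $N$ observations, the sub-optimality gap per period is $O(N^{-1/2})$, whatever the horizon $T$ \citep{xie}.

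When demand is stationary, one would rather pool all $n$ observations. With constant costs the pooled problem reduces to a newsvendor problem, and the per-period gap is $O(n^{-1/2})$ \citep{qin}. With time-varying costs the problem remains dynamic. \citet{han} analyzed this \emph{aggregated SAA} and obtained a per-period gap of order
\begin{equation}\label{eq:han}
n^{-1/2}+T^2/n .
\end{equation}
They deduced it from a deterministic statement: a uniform CDF error $\epsilon$ causes a per-period gap $O(\epsilon+T^2\epsilon^2)$.

The first term of \eqref{eq:han} dominates only if $n\gtrsim T^4$, and the bound is vacuous for $n\lesssim T^2$. One might expect the second term to be an artifact, since the horizon is harmless in both of the neighboring settings. Pooling, however, repeats the \emph{same} estimation error in every period, and the DP treats that error as knowledge. This suggests asking what the history length means for the length of the plan.
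\begin{quote}
\textit{Question 1: Given $n$ periods of demand history, how many periods ahead can SAA plan at the optimal rate, and what is its rate beyond that point?}
\end{quote}
\citet{han} also introduced an upper-biased SAA, to keep the policy away from demand levels that censored data do not cover. For uncensored data they use no bias.
\begin{quote}
\textit{Question 2: Does the bias have any statistical value when demand is fully observed?}
\end{quote}

We answer both questions. The threshold in Question 1 is $T=n$, and the bias in Question 2 removes the threshold altogether.

\subsection{Contributions}

Demands take values in $\{0,\dots,M\}$ and the cost rates $h_t,b_t$ lie in $[0,1]$. The \emph{gap} of a policy is its excess expected cost divided by $MT$. Let $\Gamma(n,T)$ be the worst-case expected gap of aggregated SAA. None of our constants depends on $M$. Table~\ref{tab} compares the results with earlier ones.

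\head{The planning threshold of SAA.}
Our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:main}
\Gamma(n,T)=n^{-\min\{1/2,\;n/(n+T)\}+o(1)}\qquad\text{uniformly in }T .
\end{equation}
If $T\le(1-c)n$ for a constant $c>0$, the gap is $\Theta(n^{-1/2})$, with no logarithm and no burn-in term. In the setting of \citet{han}, where $n=NT$ comes from $N$ trajectories, this reduces the requirement $N\gtrsim T^3$ to $N\ge2$ for the expected gap. At $T=2n$, on the other hand, the rate has already dropped to $n^{-1/3+o(1)}$.

The exponent has a simple explanation. SAA estimates the total demand over $T$ periods with an error whose variance is $1+T/n$ times the variance that its model reports. In a Gaussian approximation, an event to which it assigns probability $u$ therefore occurs with probability about $u^{n/(n+T)}$. The DP will accept a risk $u\approx1/n$ of holding unsold stock for about $n$ periods, and this gives \eqref{eq:main}. The main work is to prove that no demand distribution and no cost schedule does worse.

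\head{The role of the confidence level.}
If $T/n\to f$, the best guarantee for SAA at failure probability $n^{-\gamma}$ is $n^{-\min\{1/2,\,(1-\sqrt{\gamma f})_+^2\}+o(1)}$ (Theorem~\ref{thm:tail}). For example, at failure probability $1/n$ the optimal exponent is attained with $N=12$ trajectories and is lost with $N=11$. So the burn-in term in the high-probability bound of \citet[Theorem 4.5]{han} cannot simply be deleted.

\head{An exponential advantage of upper-biased SAA.}
To have expected gap $\alpha$ at all horizons, SAA needs $\exp(\Omega(1/\alpha))$ observations (Theorem~\ref{thm:long}). Upper-biased SAA needs $O(\alpha^{-2}\log(1/\alpha))$ (Corollary~\ref{cor:bias}). The same contrast holds deterministically, also for non-stationary demand. A CDF error $\epsilon$ gives the upper-biased policy a gap of at most $6\epsilon$. It gives the unbiased policy a gap of at most $7\epsilon e^{T\epsilon}$, and the exponential growth does occur (Theorem~\ref{thm:plugin}).

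\head{Scope.}
The hard instances have a stretch of very cheap storage followed by expensive storage. We prove that cheap storage is necessary: if $h_t\ge200\log n/n$ for all $t$, then SAA has expected gap $O(n^{-1/2})$ at every horizon (Theorem~\ref{thm:floor}). Our exponents are asymptotic, and we do not determine the subpolynomial factors for $T\ge(1-o(1))n$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Method}&\textbf{Restriction}&\textbf{Expected gap}\\
\midrule
\citet{xie}&period-wise SAA&$T\le n$&$O(\sqrt{T/n})$\\
\citet{qin}&pooled data&constant costs&$O(n^{-1/2})$\\
\citet{han}&aggregated SAA&---&$O(n^{-1/2}+T^2/n)$\\
\midrule
Theorem~\ref{thm:main}&aggregated SAA&$T\le(1-c)n$&$\Theta(n^{-1/2})$\\
Theorem~\ref{thm:main}&aggregated SAA&$T\ge n$&$n^{-n/(n+T)+o(1)}$\\
Corollary~\ref{cor:bias}&upper-biased SAA&---&$O(\sqrt{\log n/n})$\\
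\bottomrule
\end{tabular}
\caption{Worst-case per-period guarantees from $n$ i.i.d.\ uncensored demands. The bound of \citet{qin} is stated there at fixed confidence.}\label{tab}
\end{table}

\subsection{Other Related Works}

\head{Estimation Error in Inventory Control.}
The observation that estimation errors are correlated across a lead time, so that plug-in formulas understate the variance of total demand, is known in the safety-stock literature \citep{prak}. It underlies the heuristic above. We need a distribution-free version that holds far in the tail and for all horizons at once (Lemma~\ref{lem:calib}). Deliberately biased inventory estimates go back to \citet{hayes}; see also \citet{liyanage}. For a single period, \citet{besbes} give the exact worst-case relative regret of SAA.

\head{Unit-by-Unit Accounting.}
Section~\ref{sec:compare} charges each unit, when it is ordered, all the holding cost it will incur. This device comes from \citet{axsater}, \citet{muhar} and \citet{lprs}. Lemma~\ref{lem:stock}(a) is a variant of the overshoot bound in the electronic companion of \citet{han}. \citet{qin} showed that, with i.i.d.\ demand and constant costs, the optimal cost is easy to estimate from an empty initial inventory. Theorem~\ref{thm:lip} extends this to time-varying costs and demands.

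\head{Limits of Plug-in Methods.}
\citet{zurek} give a Markov decision process on which the plug-in method does badly at a very long effective horizon. \citet{russo} find an asymmetric sensitivity to estimation error in optimal stopping. \citet{yang} obtain a phase boundary for SAA in static linear problems, governed by tails and geometry. To our knowledge, no earlier work locates a threshold in the ratio of the horizon to the sample size.

\section{Preliminaries}

\head{Notations.}
Let $[M]_+=\{0,\dots,M\}$, $(r)_+=\max\{r,0\}$ and $d_{t:u}=d_t+\dots+d_u$, with empty sums equal to zero. Logarithms are natural, and $c,C$ denote positive absolute constants.

\head{Multi-Period Inventory Control.}
We use the model of \citet{han}, with costs scaled so that $h_t,b_t\in[0,1]$. In period $t\le T$ the inventory $x_t$ is raised to a level $y_t\in[M]_+$ with $y_t\ge x_t$. A demand $d_t\in[M]_+$ then arrives, the cost $h_t(y_t-d_t)_++b_t(d_t-y_t)_+$ is paid, and $x_{t+1}=(y_t-d_t)_+$. A \emph{model} $G=(G_1,\dots,G_T)$ lists the CDFs of independent demands. We write $\PP_G,\EE_G$ for probability and expectation under $G$, and $C^\pi_G(x)$, $C^\star_G(x)$ for the expected cost of a policy $\pi$ and the optimal cost from $x_1=x$.

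A base-stock policy with levels $(s_t)$ sets $y_t=\max\{x_t,s_t\}$. Unless stated otherwise, trajectories start at $x_1=0$, so that
\begin{equation}\label{eq:closed}
y_t=\max_{\tau\le t}\,(s_\tau-d_{\tau:t-1})_+ .
\end{equation}

\head{Optimal Policy and Dynamic Programming.}
Let $V_t^G(x)$ be the optimal cost-to-go under $G$, let $W_t^G(y)$ be the cost-to-go after ordering up to $y$, and let $D^G_t(j)=W^G_t(j+1)-W^G_t(j)$ for $j\in[M-1]_+$. We use the following standard facts (\citealp{zipkin}; \citealp[Section 2 and Proposition 3.3]{han}). The function $D_t^G$ is non-decreasing, $V^G_t(j+1)-V^G_t(j)=(D^G_t(j))_+$, and, with $D^G_{T+1}=0$,
\begin{equation}\label{eq:D}
D^G_t(j)=(h_t+b_t)G_t(j)-b_t+\EE_G\big[\one\{d_t\le j\}\,(D^G_{t+1}(j-d_t))_+\big].
\end{equation}
The base-stock policy $\pi^G$ with $s_t=\min\{j:D^G_t(j)\ge0\}$, or $s_t=M$ if there is no such $j$, is optimal under $G$. By \eqref{eq:D}, $s_t$ is at most the largest point in the support of $G_t$.

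For the true model $F$ and a base-stock policy $\pi$, define
\[
\gap(\pi):=\frac{C_F^\pi(0)-C_F^\star(0)}{MT}\in[0,1].
\]
The empty initial inventory is the worst case: $C_F^\pi(x)-C_F^\star(x)$ is non-increasing in $x$ \citep[Proposition 3.2]{han}.

\head{Aggregated SAA.}
For stationary demand, $F_t\equiv F$, let $\hat F$ be the empirical CDF of $n$ independent draws from $F$. Aggregated SAA is $\hat\pi:=\pi^{\hat F}$. The symbols $\PP,\EE$ without subscripts refer to the sample, whereas $\PP_F$ and $\PP_{\hat F}$ refer to fresh demands with the sample held fixed. An \emph{instance} is a choice of $M$, $F$ and the costs. We study
\[
\Gamma(n,T):=\sup_{\text{instances}}\EE\,\gap(\hat\pi),\qquad
\Gamma_\delta(n,T):=\inf\Big\{g:\sup_{\text{instances}}\PP(\gap(\hat\pi)>g)\le\delta\Big\}.
\]
The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that $\PP(\|\hat F-F\|_\infty>\epsilon)\le2e^{-2n\epsilon^2}$ \citep{massart}.

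\section{Cost Comparison through Unit Holding Costs}\label{sec:compare}

In this section and the next, demand need not be stationary. Fix a model $G$ and drop it from superscripts. A unit with $j$ units ahead of it in period $t$ is still in stock after period $u$ exactly when $d_{t:u}\le j$. Its expected remaining holding cost, and that of a stock of $y$ units, are
\[
R_t(j):=\sum_{u=t}^Th_u\PP_G(d_{t:u}\le j),\qquad
\Phi_t(y):=\sum_{j<y}R_t(j)=\sum_{u=t}^Th_u\EE_G(y-d_{t:u})_+ .
\]
The function $R_t$ is non-decreasing, $R_{T+1}=0$, and
\begin{equation}\label{eq:R}
R_t(j)=h_tG_t(j)+\EE_G\big[\one\{d_t\le j\}R_{t+1}(j-d_t)\big].
\end{equation}
A unit can prevent at most one lost sale, so the DP never orders one that it expects to be expensive.

\begin{lemma}\label{lem:unit}
We have $R_t-1\le D_t\le R_t$. In particular, the levels of $\pi^G$ satisfy $R_t(j)<1$ for all $j<s_t$.
\end{lemma}
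\begin{proof}
Use backward induction. The hypothesis gives $R_{t+1}-1\le(D_{t+1})_+\le R_{t+1}$. Subtracting \eqref{eq:R} from \eqref{eq:D} yields $0\ge D_t(j)-R_t(j)\ge-b_t(1-G_t(j))-G_t(j)\ge-1$.
\end{proof}

\begin{lemma}\label{lem:stock}
\textup{(a)} Under $\pi^G$, we have $\EE_G\Phi_t(y_t)\le M$ for every $t$.

\textup{(b)} For every $t\le T$ and arbitrary $y_1,\dots,y_t\in[M]_+$,
\[
\sum_{\tau\le t}\big[h_\tau y_\tau+\Phi_{\tau+1}(y_\tau)\big]\le MT+\sum_{\tau\le t}\Phi_\tau(y_\tau).
\]
\end{lemma}
\begin{proof}
(a) For $0\le j<\max_{\tau\le t}s_\tau$, let $\tau(j)$ be the last $\tau\le t$ with $s_\tau>j$. Let $u\ge t$. If $\tau\le t$ and $d_{\tau:u}\le j<s_\tau$, then $\tau(j)\ge\tau$ and hence $d_{\tau(j):u}\le j$. By \eqref{eq:closed},
\[
(y_t-d_{t:u})_+=\max_{\tau\le t}(s_\tau-d_{\tau:u})_+\le\sum_j\one\{d_{\tau(j):u}\le j\}.
\]
Multiply by $h_u$, sum over $u\ge t$ and take expectations. Lemma~\ref{lem:unit} gives $\EE_G\Phi_t(y_t)\le\sum_jR_{\tau(j)}(j)\le M$.

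(b) The numbers $e_\tau(j):=h_\tau+R_{\tau+1}(j)-R_\tau(j)$ are non-negative by \eqref{eq:R}, and $\sum_{\tau=1}^Te_\tau(j)\le T$ by telescoping. Therefore $\sum_{\tau\le t}\sum_{j<y_\tau}e_\tau(j)\le MT$, which is the claim.
\end{proof}

We now run $\pi^G$ under another model $F$. The relevant quantity is the holding cost that $G$ predicts for the stock actually on hand,
\[
Z_t:=\EE_F\,\Phi^G_t(y_t).
\]

\begin{theorem}\label{thm:compare}
Let $\epsilon^-,\epsilon^+\ge0$ and suppose $-\epsilon^-\le F_t-G_t\le\epsilon^+$ for all $t$. Then
\[
C_F^{\pi^G}(0)-C^\star_G(0)\le(\epsilon^-+\epsilon^+)MT+\epsilon^+\sum_{t=1}^TZ_t .
\]
\end{theorem}
\begin{proof}
For any function $\psi$ on $[M]_+$, summation by parts gives
\begin{equation}\label{eq:parts}
(\EE_{F_t}-\EE_{G_t})\,\psi(d)=\sum_{j<M}\big(F_t(j)-G_t(j)\big)\big(\psi(j)-\psi(j+1)\big).
\end{equation}
Telescoping $V_t^G(x_t)$ along the trajectory shows that the left side of the theorem equals $\sum_t\EE_F\,\chi_t(y_t)$, where
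\[
\chi_t(y):=(\EE_{F_t}-\EE_{G_t})\big[h_t(y-d)_++V^G_{t+1}((y-d)_+)+b_t(d-y)_+\big].
\]
The sum of the first two terms is non-increasing in $d$. Its total variation is at most $h_ty+\Phi_{t+1}(y)$, because $(D_{t+1})_+\le R_{t+1}$. The third term is non-decreasing, with total variation at most $M$. So $\chi_t(y)\le\epsilon^+(h_ty+\Phi_{t+1}(y))+\epsilon^-M$. Now apply Lemma~\ref{lem:stock}(b).
\end{proof}

The two directions of error enter differently. Only $\epsilon^+$, the amount by which the model overstates demand, multiplies $Z_t$.

\section{Performance Bounds under a Uniform CDF Error}\label{sec:uniform}

\subsection{The Optimal Cost and the Upper-Biased Policy}

\begin{theorem}\label{thm:lip}
Under the assumption of Theorem~\ref{thm:compare}, $C^\star_F(0)-C^\star_G(0)\le(\epsilon^-+2\epsilon^+)MT$.
\end{theorem}
\begin{proof}
Let $G^{k}=G+(k/J)(F-G)$ for $k=0,\dots,J$. Apply Theorem~\ref{thm:compare} with $(G^{k+1},G^k)$ in place of $(F,G)$. The two laws of the demand path are within $T/J$ in total variation, and $0\le\Phi_t\le MT$. Hence $Z_t\le M+MT^2/J$ by Lemma~\ref{lem:stock}(a), and
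\[
C^\star_{G^{k+1}}(0)-C^\star_{G^k}(0)\le\frac{(\epsilon^-+2\epsilon^+)MT}{J}+\frac{\epsilon^+MT^3}{J^2}.
\]
Sum over $k$ and let $J\to\infty$.
\end{proof}

In particular, $|C^\star_{\hat F}(0)-C^\star_F(0)|\le3MT\|\hat F-F\|_\infty$. The separation between learning and evaluation in \citet[Lemma 4.6]{han} thus requires initial stock, even when costs vary over time.

\begin{corollary}\label{cor:bias}
If $\max_t\|G_t-F_t\|_\infty\le\epsilon$ and $U_t:=\min\{1,G_t+\epsilon\}$, then $\gap(\pi^U)\le6\epsilon$. In particular, for stationary demand, $G_t=\hat F$ and $\epsilon=\sqrt{\log(2/\delta)/(2n)}$, this bound holds with probability at least $1-\delta$ for every $n$ and $T$.
\end{corollary}
\begin{proof}
We have $0\le U_t-F_t\le2\epsilon$. Theorem~\ref{thm:compare} gives $C_F^{\pi^U}(0)-C_U^\star(0)\le2\epsilon MT$, and Theorem~\ref{thm:lip} gives $C_U^\star(0)-C_F^\star(0)\le4\epsilon MT$. The last statement follows from DKW.
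\end{proof}

Taking $\delta=1/n$ gives an expected gap of $O(\sqrt{\log n/n})$ at every horizon.

\subsection{The Unbiased Policy}

\begin{theorem}\label{thm:plugin}
If $\max_t\|G_t-F_t\|_\infty\le\epsilon$, then $\gap(\pi^G)\le7\epsilon e^{T\epsilon}$. Conversely, for every $M$, every $\epsilon\in(0,1)$ and every integer $1\le r<T$, there are costs and stationary models $F,G$ at distance $\epsilon$ such that
\[
\gap(\pi^G)\ge T^{-1}\min\{r,\;e^{(T-r)\epsilon}-1\}.
\]
\end{theorem}
\begin{proof}
Fix $t$, and for $\tau\le t$ let $\Psi_\tau(x):=\EE_G[\Phi_t(y_t)\mid x_\tau=x]$. Starting from $x_\tau=x$, the level $y_t$ is the maximum of $(x-d_{\tau:t-1})_+$ and its value when $x_\tau=0$. So $\Psi_\tau$ is non-decreasing, and
\[
\Psi_\tau(x)-\Psi_\tau(0)\le\EE_G\Phi_t((x-d_{\tau:t-1})_+)\le\Phi_\tau(x).
\]
By \eqref{eq:parts}, $\EE_F[\Psi_{\tau+1}(x_{\tau+1})-\Psi_\tau(x_\tau)]\le\epsilon\,\EE_F\Phi_{\tau+1}(y_\tau)$ for $\tau<t$. Summing and using both parts of Lemma~\ref{lem:stock}, we get
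\[
Z_t\le M+\epsilon MT+\epsilon\sum_{\tau<t}Z_\tau,\qquad\text{hence}\qquad Z_t\le M(1+T\epsilon)(1+\epsilon)^{t-1}.
\]
Thus $\epsilon\sum_tZ_t\le M(1+T\epsilon)(e^{T\epsilon}-1)\le2MT\epsilon e^{T\epsilon}$. Theorems~\ref{thm:compare} and~\ref{thm:lip} together give
\begin{equation}\label{eq:gapZ}
\gap(\pi^G)\le5\epsilon+\frac{\epsilon}{MT}\sum_{t=1}^TZ_t ,
\end{equation}
and the upper bound follows.

For the converse, let demand be zero under $F$. Under $G$ let it be $M$ with probability $\epsilon$ and zero otherwise. Put $X=\min\{r,e^{(T-r)\epsilon}-1\}$. Take $(h_t,b_t)=(0,1)$ for $t\le T-r$ and $(h_t,b_t)=(X/r,0)$ afterwards. Then $D_t(j)$ does not depend on $j$, and $0\le D_{T-r+1}\le X$. If $D_t\ge0$ held for all $t\le T-r$, then \eqref{eq:D} would give $1+D_1=(1-\epsilon)^{T-r}(1+D_{T-r+1})<1$, a contradiction. So $s_t=M$ for some $t\le T-r$. Under $F$ this stock never leaves and costs $MX$, while the optimal cost is zero.
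\end{proof}

The gap is therefore linear in $\epsilon$ up to $\epsilon\asymp1/T$, compared with $\epsilon\asymp1/T^2$ in \citet[Corollary 4.1]{han}. Taking $r=\lceil T/2\rceil$ shows that an error of $3\log T/T$ can already produce a gap of $1/2$.

For sampling errors, Theorem~\ref{thm:plugin} certifies the optimal rate only for $T\lesssim\sqrt n$, and it shows that no bound in terms of $\|\hat F-F\|_\infty$ alone can go much further. To reach $T=n$ we must use the distribution of the sample.

\section{The Planning Threshold of Aggregated SAA}\label{sec:main}

From here on demand is stationary. We state the results in Section~\ref{sec:results}, and prove the upper and lower bounds in Sections~\ref{sec:upper} and~\ref{sec:lower}. The supporting propositions are proved in the appendices.

\subsection{Main Results}\label{sec:results}

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $T\ge1$,
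\[
c\,n^{-1/2}\le\Gamma(n,T)\le Cn^{-1/2}+Ce^{13\sqrt{\log n}}\,n^{-n/(n+T)} .
\]
Moreover, $\Gamma(n,T)=n^{-\min\{1/2,\,n/(n+T)\}+o(1)}$ as $n\to\infty$, uniformly in $T$.
\end{theorem}

\begin{theorem}\label{thm:tail}
Fix $f,\gamma>0$. If $n\to\infty$ and $T/n\to f$, then
\[
\Gamma_{n^{-\gamma}}(n,T)=n^{-\min\{1/2,\;(1-\sqrt{\gamma f})_+^2\}+o(1)} .
\]
\end{theorem}

The two theorems are linked by the identity $\min_{\gamma}\{\gamma+(1-\sqrt{\gamma f})_+^2\}=1/(1+f)$. For fixed $f>1$, the expected gap is driven by samples of probability about $n^{-f/(1+f)^2}$. For longer horizons, the bad samples are no longer rare.

\begin{theorem}\label{thm:long}
For all sufficiently large $n$,
\[
\frac{c}{\log n}\le\sup_T\Gamma(n,T)\le\frac{C\log\log n}{\log n}.
\]
In addition, for every $\delta\in(0,1/2]$ and $T\ge5n\log n$, there is an instance with $M=1$ on which $\gap(\hat\pi)\ge n^{-9\delta}/4-1/n$ with probability at least $\delta$.
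\end{theorem}

\begin{theorem}\label{thm:floor}
If $n\ge2$ and $h_t\ge200\log n/n$ for all $t$, then $\EE\,\gap(\hat\pi)\le Cn^{-1/2}$ for every $T$.
\end{theorem}

The hard instance for $T\asymp n$ has $h_t\ge1/(2n)$, so the condition in Theorem~\ref{thm:floor} is sharp up to a factor $O(\log n)$. Theorem~\ref{thm:floor} is proved in Appendix~\ref{app:floor}.

\subsection{Upper Bounds}\label{sec:upper}

Since $\gap\le1$, we may assume that $n$ exceeds a large constant. Call an event \emph{overwhelming} if, for every $k$, it fails with probability $O(n^{-k})$, uniformly over instances and horizons.

Let $\mu$ be the mean of $F$, let $S_\ell$ be a sum of $\ell$ fresh demands, and define the clearing time
\[
L_0:=\lceil40M\log n/\mu\rceil\qquad(L_0=\infty\text{ if }\mu=0).
\]
If a CDF $G$ on $[M]_+$ has mean at least $\mu/2$, then $\EE_Ge^{-d/M}\le1-\mu/(4M)$. Markov's inequality gives
\begin{equation}\label{eq:clear}
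\PP_G(S_\ell\le M)\le e^{1-\ell\mu/(4M)},\qquad\text{and so}\qquad\PP_G(S_{L_0}\le M)\le en^{-10}.
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:mu}
\mu\le80M\log n/L\qquad\text{whenever }L\le L_0 .
\end{equation}
We argue differently according to how long stock can stay on the shelf. If this time is short, the quantities $Z_t$ in \eqref{eq:gapZ} remain of order $M$.

\begin{proposition}[Short-lived stock]\label{prop:short}
If $\min\{T,L_0\}\le n^{3/5}$, then $\gap(\hat\pi)\le8\|\hat F-F\|_\infty$ on an overwhelming event.
\end{proposition}

Otherwise demand is so small that lost sales are negligible, and only the holding cost matters. The next lemma is the central estimate. It limits the extent to which the empirical model can understate the probability that a unit remains unsold. Put
\[
a:=\lfloor M/\sqrt n\rfloor,\qquad n':=n(1-1/\log n),\qquad \omega:=e^{12\sqrt{\log n}} .
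\]

\begin{lemma}[Calibration of empirical lower tails]\label{lem:calib}
Suppose $L_0>n^{3/5}$. Let $\theta\in(0,1)$ and $m:=n'(1-\theta)/\theta$. There are an overwhelming event $\cE$, not depending on $\theta$, and a function $Y\ge1$ of the sample with $\EE[Y\one_\cE]\le C\log^2n$, such that on $\cE$
\[
\PP_F(S_\ell\le j)\le Y^{\ell/m}\Big[\omega\big(\PP_{\hat F}(S_\ell\le j+a)+n^{-2}\big)\Big]^\theta
\]
for all integers $j\ge0$ and $1\le\ell\le n^2$.
\end{lemma}

The choice $m=\ell$ gives $\theta\approx n/(n+\ell)$, which is the exponent of the Gaussian heuristic. Combining the lemma with Lemma~\ref{lem:unit} bounds the true holding cost of the units that SAA orders. Let $d_{\max}$ be the largest observation.

\begin{proposition}[Long-lived stock]\label{prop:longlived}
Let $L$ be an integer with $n^{3/5}<L\le\min\{T,L_0,n^2\}$, and let $\theta,m,\cE,Y$ be as in Lemma~\ref{lem:calib}. On $\cE$,
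\[
\gap(\hat\pi)\le2n^{-1/2}+p_L+162\log n\,(\omega/L)^\theta\,Y^{L/m},\qquad
p_L:=\one\{L<T\}\,\PP_F(S_L<d_{\max}).
\]
\end{proposition}

The term $p_L$ accounts for stock older than $L$ periods. It satisfies
\begin{equation}\label{eq:old}
p_L\le en^{-10}\ \text{ if }L=\min\{T,L_0\},\qquad\qquad\EE\,p_L\le\frac n{n+L}\ \text{ for every }L.
\end{equation}
The first bound is \eqref{eq:clear}. For the second, $S_L<d_{\max}$ forces the largest of $n+L$ i.i.d.\ demands, with ties broken at random, to be one of the $n$ observations.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:long}]
If $\min\{T,L_0\}\le n^{3/5}$, then Proposition~\ref{prop:short} and DKW give $\EE\,\gap(\hat\pi)\le Cn^{-1/2}$. Otherwise apply Proposition~\ref{prop:longlived} with $\theta=n'/(n'+L)$, so that $m=L$. Its last term has expectation at most $C\log^3n\,(\omega/L)^\theta$ on $\cE$.

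If $L\le n/20$, then $\theta\ge0.9$ and this quantity is at most $n^{-0.54+o(1)}$. If $L>n/20$, then $L^{-\theta}\le20n^{-\theta}$, and $0\le n/(n+L)-\theta\le1/\log n$. In both cases,
\begin{equation}\label{eq:master}
\EE\,\gap(\hat\pi)\le Cn^{-1/2}+\EE\,p_L+C\log^3n\,(\omega/n)^{n/(n+L)} .
\end{equation}
The upper bound in Theorem~\ref{thm:main} is trivial for $T>n\log n$. For $T\le n\log n$ it follows from \eqref{eq:old} and \eqref{eq:master} with $L=\min\{T,L_0\}$.

For Theorem~\ref{thm:long}, take $L=\min\{T,L_0,\lfloor n\log n/(10\log\log n)\rfloor\}$. By \eqref{eq:old}, $\EE\,p_L\le C\log\log n/\log n$. The last term of \eqref{eq:master} is at most $(\log n)^{-7+o(1)}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tail}]
We may assume $\gamma f<1$. Let $L=\min\{T,L_0\}$. If $L\le n^{3/5}$, then Proposition~\ref{prop:short} and DKW give a gap $O(\sqrt{\log n/n})$ with probability at least $1-n^{-\gamma}$.

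Otherwise we use Proposition~\ref{prop:longlived}. By Markov's inequality, the event $\cE\cap\{Y\le n^\gamma\log^3n\}$ has probability at least $1-n^{-\gamma}$. If $L\le n/\log n$, take $\theta=0.9$. Then $Y^{L/m}=O(1)$ on this event, and the gap is $O(n^{-1/2})$. If $L>n/\log n$, take $\theta=1-\sqrt{\gamma f}$. Then $L/m\le(f+o(1))\theta/(1-\theta)$, and
\[
(\omega/L)^\theta Y^{L/m}\le n^{-\theta+\gamma f\theta/(1-\theta)+o(1)}=n^{-\theta^2+o(1)}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The first bound adapts the two-point instance of \citet{han} to all horizons. It shows that $n^{-1/2}$ is the best possible rate for any method that commits to a base-stock policy.

\begin{proposition}\label{prop:two}
For all $n,T$ and every rule that maps the sample to a base-stock policy, there is an instance with $M=1$ on which the gap is at least $1/(16\sqrt n)$ with probability at least $1/4$.
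\end{proposition}

The second bound is specific to SAA. The lost-sales penalty is constant, and the holding cost changes only once.

\begin{proposition}\label{prop:hard}
Fix $f,\gamma>0$ and $0<\kappa<\sqrt{\gamma f}$, and let $T/n\to f$. There are instances with $M=O(\log^2n)$, $b_t\equiv1$, and $h_t$ rising once from $1/(2n)$ to $1$, such that with probability at least $n^{-\gamma+o(1)}$,
\[
\gap(\hat\pi)\ge n^{-(1+\kappa-\sqrt{\gamma f})_+^2+o(1)} .
\]
\end{proposition}

The proof uses only the order that SAA places in period $1$. Re-solving the DP as new demands are observed therefore does not avoid this loss.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:long}]
Let $M=1$, $\PP_F(d=1)=2\delta/n$, $b_t\equiv1$ and $\ell=\lceil2n\log n\rceil$. Let $h_t$ repeat a cycle of $\ell$ zeros followed by $\ell$ ones. With probability at least $1-e^{-2\delta}\ge\delta$, the empirical frequency $\hat p$ of a positive demand is at least $1/n$. On this event, in the first period $t$ of a cycle, \eqref{eq:D}, \eqref{eq:R} and Lemma~\ref{lem:unit} give
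\[
D_t^{\hat F}(0)\le-\hat p+R^{\hat F}_t(0)\le-\frac1n+\sum_{k>\ell}\Big(1-\frac1n\Big)^k<0 .
\]
So $s_t=1$, and each complete cycle has true expected cost at least $\ell(1-2\delta/n)^{2\ell}\ge\ell n^{-9\delta}$. There are at least $T/(4\ell)$ complete cycles, while never ordering costs at most $T/n$. This proves the second statement. Taking $\delta=1/\log n$ gives $\Gamma(n,T)\ge c/\log n$ for every $T\ge5n\log n$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:tail}]
Proposition~\ref{prop:two} supplies the exponent $1/2$ in both theorems. For Theorem~\ref{thm:tail}, apply Proposition~\ref{prop:hard} with some $\gamma'<\gamma$, and then let $\gamma'\uparrow\gamma$ and $\kappa\downarrow0$.

For uniformity in Theorem~\ref{thm:main}, it suffices to treat sequences with $T/n\to f\in[0,\infty]$. If $f\le1$, use Proposition~\ref{prop:two}. If $1<f<\infty$, use Proposition~\ref{prop:hard} with $\gamma=f/(1+f)^2$ and $\kappa\downarrow0$. This gives $\Gamma(n,T)\ge n^{-1/(1+f)-o(1)}$.

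If $f=\infty$, we must show $\Gamma(n,T)\ge n^{-o(1)}$. For $T\ge5n\log n$ this was just proved. For $T<5n\log n$, fix $f'>1$ and extend the hard instance of horizon $\lceil f'n\rceil$ by periods with zero costs. This leaves the earlier SAA levels unchanged and divides the gap by at most $5\log n$. Hence $\Gamma(n,T)\ge n^{-1/(1+f')-o(1)}$ for every $f'$.
\end{proof}

\appendix

\section{Proof of Upper Bound Results}

\subsection{Proof of Proposition~\ref{prop:short}}

Write $G=\hat F$, let $\hat\mu$ be its mean, and set $L=\min\{T,L_0\}\le n^{3/5}$, $\rho=n^{-1/3}$ and $\xi=n^{-13/20}$. By \eqref{eq:gapZ}, it suffices to show that $Z_t\le3M$ for all $t$ on an overwhelming event.

\head{Step 1: the event.}
We require
\begin{equation}\label{eq:band}
|\hat\mu-\mu|\le\frac\mu4+\frac ML,\qquad|G(j)-F(j)|\le\frac\rho2\min\{F(j),1-F(j)\}+\frac\xi2\quad\text{for all }j .
\end{equation}
Demand has variance at most $M\mu$, so by Bernstein's inequality the first condition fails with probability at most $2e^{-cn/L}$.

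For the second, write $G(j)=U_n(F(j))$, where $U_n$ is the empirical CDF of $n$ uniform variables. For each $v\in\{0,1/n,\dots,1\}$, Bernstein's inequality gives $|U_n(v)-v|\le\frac\rho2\min\{v,1-v\}+\frac\xi4$ except with probability $2e^{-cn\rho\xi}=2\exp(-cn^{1/60})$. Monotonicity extends this to all $v\in[0,1]$ at an additive cost $2/n\le\xi/4$. So \eqref{eq:band} is overwhelming, and we assume it from now on.

By \eqref{eq:mu}, $L\hat\mu\le CM\log n$. If $L<T$, then $L=L_0$ and $\hat\mu\ge\mu/2$, so \eqref{eq:clear} gives
\[
R_t^G(j)\le L+\sum_{\ell>L}e^{1-\ell\mu/(4M)}\le2L .
\]
If $L=T$, the bound $R^G_t\le2L$ is trivial. Thus $\Phi^G_t$ is non-decreasing, $2L$-Lipschitz and at most $2LM$.

\head{Step 2: truncating the past.}
Restrict the maximum in \eqref{eq:closed} to $\tau\ge t-L$, call the result $\tilde y$, and let $\Psi=\Phi^G_t(\tilde y)$. This is a function of at most $L$ demands, and it is non-increasing and $2L$-Lipschitz in each. We have $\tilde y\le y_t$, with equality unless $t>L+1$ and $d_{t-L:t-1}<M$. By Lemma~\ref{lem:stock}(a) and \eqref{eq:clear},
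\[
\EE_G\Psi\le M,\qquad Z_t\le\EE_F\Psi+2eLMn^{-10}.
\]

\head{Step 3: from $F$ to a reweighting of $G$.}
Let
\[
\varphi(v)=\min\{(1+2\rho)v,\;1-(1-\rho)(1-v)+\xi,\;1\},\qquad Q(j)=\varphi(G(j)).
\]
The function $\varphi$ is a continuous CDF on $[0,1]$. From \eqref{eq:band} we get $F\le(1+\rho)G+\xi$ and $1-F\ge(1-\rho)(1-G)-\xi$. Hence $F-Q\le(\xi-\rho G)_+\le\xi\one\{G<1/2\}$. Since $\hat\mu=\sum_j(1-G(j))$, at most $2\hat\mu$ indices have $G(j)<1/2$.

Couple demands $d^F\sim F$ and $d^Q\sim Q$ by their quantiles. Then $\EE(d^Q-d^F)_+=\sum_j(F(j)-Q(j))_+\le2\xi\hat\mu$. Doing so independently in each period gives
\[
\EE_F\Psi\le\EE_Q\Psi+4L^2\xi\hat\mu\le\EE_Q\Psi+CMn^{-1/20}\log n .
\]

\head{Step 4: change of measure.}
The quantile $G^{-1}(v)$ has law $G$ if $v$ is uniform, and law $Q$ if $v$ has density $\varphi'$. Let $v_i$ be these variables for the at most $L$ demands in $\Psi$, and let $\Sigma=\sum_i\log\varphi'(v_i)$. Then
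\[
\EE_Q\Psi\le e\,\EE_G\Psi+2LM\,\PP_Q(\Sigma>1).
\]
The density $\varphi'$ equals $1+2\rho$ or $1-\rho$, except on an interval of length at most $2\xi$ where it vanishes. Under $Q$, each summand of $\Sigma$ therefore lies in $[-2\rho,2\rho]$, and its mean is $\int\varphi'\log\varphi'\le\int(\varphi'-1)^2\le4\rho^2+2\xi$. So $\EE_Q\Sigma\le1/2$, and Hoeffding's inequality gives
\[
\PP_Q(\Sigma>1)\le\exp\big(-1/(32L\rho^2)\big)\le\exp(-n^{1/15}/32).
\]
Steps 2--4 together give $Z_t\le(e+o(1))M\le3M$.\qed

\subsection{Proof of Lemma~\ref{lem:calib}}

We first prove a converse to the Chernoff bound for lower tails, by exponential tilting. Allowing a small shift of the threshold makes it distribution-free.

\begin{lemma}\label{lem:reverse}
Let $S$ be a sum of i.i.d.\ demands with CDF $G$, and let $\Lambda(\lambda)=-\log\EE_Ge^{-\lambda S}$. Suppose that $\bar\lambda,a'>0$ and
\[
\EE_Ge^{-\bar\lambda d}\ge1/2,\qquad4\le A\le\bar\lambda a',\qquad\PP_G(S\le j+a')\le e^{-A}.
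\]
Then $\Lambda(\lambda)-\lambda j\ge A-8\sqrt A$ for some $\lambda\in[0,\bar\lambda]$.
\end{lemma}
\begin{proof}
Under the law tilted by $e^{-\lambda S}$, the sum $S$ has mean $\Lambda'(\lambda)$ and variance $\sigma^2(\lambda)=-\Lambda''(\lambda)$. For $0\le s\le\lambda\le\bar\lambda$, the $\lambda$-tilted law of one demand has density $e^{-(\lambda-s)d}\,\EE_Ge^{-sd}/\EE_Ge^{-\lambda d}\le2$ with respect to the $s$-tilted law. A variance is a minimum of mean squared deviations, so $\sigma^2(\lambda)\le2\sigma^2(s)$. Therefore
\[
I(\lambda):=\Lambda(\lambda)-\lambda\Lambda'(\lambda)=\int_0^\lambda s\,\sigma^2(s)\,ds\ge\frac{\lambda^2\sigma^2(\lambda)}4 .
\]
Let $\lambda$ be the largest point of $[0,\bar\lambda]$ with $I(\lambda)\le(\sqrt A-2)^2$, and evaluate all functions there. By Chebyshev's inequality, the event $|S-\Lambda'|\le2\sigma$ has tilted probability at least $3/4$. Undoing the tilt,
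\[
\PP_G(S\le\Lambda'+2\sigma)\ge\tfrac34e^{-I-2\lambda\sigma}\ge\tfrac34e^{-I-4\sqrt I}>e^{-A}.
\]
Hence $j+a'<\Lambda'+2\sigma$, and so $\Lambda-\lambda j\ge I-4\sqrt I+\lambda a'$. If $I=(\sqrt A-2)^2$, the right side is at least $A-8\sqrt A$. Otherwise $\lambda=\bar\lambda$, and it is at least $A-4$.
\end{proof}

\head{Step 1: definition of $\cE$ and $Y$.}
Let $\bar\lambda=2\sqrt n\log n/M$. Let $\cG$ consist of the points $\bar\lambda(1-1/\log n)^k$, $k\ge0$, that are at least $1/(n^2M)$. Then $|\cG|\le C\log^2n$. For $\lambda\in\cG$ put
\[
X=\frac{e^{-\lambda d}}{\EE_Fe^{-\lambda d}},\qquad\hat X=\EE_{\hat F}X,\qquad
K(\lambda)=\frac{\EE_Fe^{-\theta\lambda d}}{(\EE_{\hat F}e^{-\lambda d})^\theta}=\hat X^{-\theta}\,\EE_FX^\theta .
\]
We have $\EE_FX=1$, and $0<X\le e^{\bar\lambda\mu}$ by Jensen's inequality. By \eqref{eq:mu},
\[
\bar\lambda\mu\le160n^{-1/10}\log^2n\le1/\log n .
\]
The variance of $X$ is at most $e^{\bar\lambda\mu}-1\le Cn^{-1/10}\log^2n$. Bernstein's inequality therefore shows that
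\[
\cE:=\{|\hat X-1|\le n^{-1/2}\text{ for all }\lambda\in\cG\}
\]
is overwhelming. Define $Y:=\max\{1,\max_{\lambda\in\cG}K(\lambda)^m\}$.

\head{Step 2: the moment bound.}
Let $\beta=(1-\theta)(1-1/\log n)$, so that $\theta m=\beta n$. On $\cE$ we have $-\log\hat X\le1-\hat X+1/n$. By independence of the observations and the inequality $x\le e^{x-1}$,
\[
\EE[K(\lambda)^m\one_\cE]\le e\,\big(\EE_Fe^{\beta(1-X)}\big)^n\big(\EE_FX^\theta\big)^{\beta n/\theta}\le\exp\big(1+n\,\EE_F\,g(X)\big),
\]
where
\[
g(v)=e^{\beta(1-v)}-1+\frac\beta\theta(v^\theta-1).
\]
Now $g(1)=0$, and $g'(v)=\beta(v^{-(1-\theta)}-e^{-\beta(v-1)})$ has the sign of $\beta(v-1)-(1-\theta)\log v$. For $v\le1$ this is non-negative, because $-\log v\ge1-v$. For $1\le v\le e^{1/\log n}$ it is non-positive, because $\log v\ge(v-1)/v\ge(1-1/\log n)(v-1)$. Hence $g(X)\le0$ pointwise, and $\EE[Y\one_\cE]\le1+e|\cG|\le C\log^2n$.

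\head{Step 3: comparing the tails.}
Work on $\cE$, fix $j$ and $\ell$, and let
\[
A=\min\{2\log n,\,-\log\PP_{\hat F}(S_\ell\le j+a)\},\qquad A'=A-8\sqrt A-2 .
\]
Then $e^{-A'}\le\omega(\PP_{\hat F}(S_\ell\le j+a)+n^{-2})$, so it suffices to show that $\PP_F(S_\ell\le j)\le e^{-\theta A'}Y^{\ell/m}$. We may assume $A'>0$, and thus $A>4$.

Apply Lemma~\ref{lem:reverse} with $G=\hat F$ and $a'=M/\sqrt n$. Its assumptions hold: $\EE_{\hat F}e^{-\bar\lambda d}\ge e^{-\bar\lambda\mu}(1-n^{-1/2})\ge1/2$, $\bar\lambda a'=2\log n$, and $\{S_\ell\le j+a'\}=\{S_\ell\le j+a\}$ by integrality. We obtain $\lambda_0\le\bar\lambda$ with $\Lambda(\lambda_0)-\lambda_0j\ge A'+2$.

Since $\Lambda(\lambda_0)\le\ell M\lambda_0$, we have $\lambda_0\ge2/(n^2M)$. So there is $\lambda\in\cG$ with $(1-1/\log n)\lambda_0\le\lambda\le\lambda_0$. The function $\lambda\mapsto\Lambda(\lambda)-\lambda j$ is concave and vanishes at zero, and $A'+2\le2\log n$. Therefore $\Lambda(\lambda)-\lambda j\ge(1-1/\log n)(A'+2)\ge A'$. Finally, the Chernoff bound under $F$ with parameter $\theta\lambda$ gives
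\[
\PP_F(S_\ell\le j)\le e^{\theta\lambda j}\big(\EE_Fe^{-\theta\lambda d}\big)^\ell=e^{-\theta(\Lambda(\lambda)-\lambda j)}K(\lambda)^\ell\le e^{-\theta A'}Y^{\ell/m},
\]
as required.\qed

\subsection{Proof of Proposition~\ref{prop:longlived}}\label{app:longlived}

Let $(s_t)$ be the levels of $\hat\pi$, and let $x'_t,y'_t$ be the trajectory of the base-stock policy with levels $s'_t=(s_t-a)_+$. By \eqref{eq:closed}, $x_{t+1}\le x'_{t+1}+a$. Expected lost sales cost at most $\mu T$, the optimal cost is non-negative, and $\mu,a\le M/\sqrt n$ by \eqref{eq:mu}. Hence
\begin{equation}\label{eq:holding}
MT\,\gap(\hat\pi)\le2MTn^{-1/2}+\sum_th_t\EE_Fx'_{t+1}.
\end{equation}
We split the stock by order date:
\begin{equation}\label{eq:fifo}
x'_{t+1}=\sum_{\tau\le t}\ \sum_{j:\,x'_\tau\le j<s'_\tau}\one\{d_{\tau:t}\le j\}.
\end{equation}
Indeed, the inner sum equals $(y'_\tau-d_{\tau:t})_+-(y'_{\tau-1}-d_{\tau-1:t})_+$, with the second term absent for $\tau=1$, and these differences telescope.

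For the same reason, when $t>L$ the terms with $\tau\le t-L$ add up to $(y'_{t-L}-d_{t-L:t})_+$. All levels are at most $d_{\max}$, so this has expectation at most $Mp_L$. These terms contribute at most $MTp_L$ to \eqref{eq:holding}.

Set $h_u=0$ for $u>T$. Since $x'_\tau$ is independent of $d_\tau,d_{\tau+1},\dots$, the remaining terms contribute
\[
\sum_{\tau,j}\PP_F(x'_\tau\le j<s'_\tau)\sum_{\ell\le L}h_{\tau+\ell-1}\PP_F(S_\ell\le j).
\]
If $0\le j<s'_\tau$, then $j+a<s_\tau$, and Lemma~\ref{lem:unit} gives
\begin{equation}\label{eq:budget}
\sum_{\ell\ge1}h_{\tau+\ell-1}\PP_{\hat F}(S_\ell\le j+a)=R^{\hat F}_\tau(j+a)<1 .
\end{equation}
By Lemma~\ref{lem:calib} and H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_{\ell\le L}h_{\tau+\ell-1}\PP_F(S_\ell\le j)\le Y^{L/m}\omega^\theta(1+Ln^{-2})^\theta L^{1-\theta}\le2Y^{L/m}\omega^\theta L^{1-\theta}.
\end{equation}
Finally, $\sum_{\tau,j}\PP_F(x'_\tau\le j<s'_\tau)$ is the expected number of units ordered. Each unit is sold or left over at the end, so this number is at most $\mu T+M\le81MT\log n/L$. Multiplying the last two bounds completes the proof.\qed

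\subsection{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

By Proposition~\ref{prop:short} and DKW, we may assume $\min\{T,L_0\}>n^{3/5}$. Then $\mu T+M\le81MTn^{-3/5}\log n$, and \eqref{eq:holding} and \eqref{eq:fifo} give
\[
\gap(\hat\pi)\le2n^{-1/2}+81n^{-3/5}\log n\cdot\max_{\tau,\;j<s'_\tau}\ \sum_{\ell\ge1}h_{\tau+\ell-1}\PP_F(S_\ell\le j).
\]
Use Lemma~\ref{lem:calib} with $\theta=0.95$, and let $H=\lfloor n/20\rfloor\le m$. Work on $\cE\cap\{Y\le n\}$, which fails with probability $O(\log^2n/n)$. As in \eqref{eq:holder}, the terms with $\ell\le H$ add up to at most $n^{0.05+o(1)}Y$.

Terms with $\ell>H$ occur only if $\tau+H\le T$. In that case let $\ell_0=\lceil n/(100\log n)\rceil$. The assumption on $h_t$ and \eqref{eq:budget} give $\PP_{\hat F}(S_{\ell_0}\le j+a)\le1/2$. Demands are independent and non-negative, so $\PP_{\hat F}(S_H\le j+a)\le2^{-\lfloor H/\ell_0\rfloor}\le n^{-2}$. Lemma~\ref{lem:calib} now gives $q:=\PP_F(S_H\le j)\le Yn^{-1.8}\le1/2$. Consequently
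\[
\sum_{\ell>H}\PP_F(S_\ell\le j)\le H\sum_{k\ge1}q^k\le2Hq\le Y .
\]
Taking expectations, $\EE\,\gap(\hat\pi)\le2n^{-1/2}+n^{-0.55+o(1)}+O(\log^2n/n)$.\qed

\section{Proof of Lower Bound Results}

\subsection{Proof of Proposition~\ref{prop:two}}

Let $M=1$, $h_t=b_t=1$, $\eta=1/(8\sqrt n)$, and $\PP_\pm(d=1)=1/2\pm\eta$. Under $+$ it is optimal to keep $y_t=1$, and under $-$ to keep $y_t=0$. Each period spent at the other level costs an extra $2\eta$.

If $\sum_ts_t\ge T/2$, the gap under $-$ is at least $\eta$. Otherwise $s_t=0$ in more than half of the periods. Under $+$, each such period has $y_t=0$ with probability at least $1/2$, so the gap under $+$ is at least $\eta/2$.

The relative entropy between the two laws of the sample is at most $4n\eta^2/(1/4-\eta^2)\le4/15$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the probabilities of the two bad events add up to at least $1/2$, and one of them is at least $1/4$.\qed

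\subsection{Proof of Proposition~\ref{prop:hard}}

Let $w=\log n$ and $z=w^{3/2}$. We use a standard binomial estimate. Suppose $B\sim\mathrm{Bin}(N,p)$ with $N\asymp n$ and $Np=(\nu+o(1))w^2$, where $\nu>0$, and let $q=Np+(x+o(1))z$ be an integer. Then
\begin{equation}\label{eq:binom}
\PP(B=q)=n^{-x^2/(2\nu)+o(1)},\qquad\PP(B\le q)=n^{-(-x)_+^2/(2\nu)+o(1)} .
\end{equation}
To see this, let $J$ be $N$ times the relative entropy between $\mathrm{Bernoulli}(q/N)$ and $\mathrm{Bernoulli}(p)$. A Taylor expansion gives $J=(x^2/(2\nu)+o(1))w$. The Chernoff bound for the tail beyond $q$ is $e^{-J}$, and Stirling's formula gives $\PP(B=q)\ge e^{-J}/\sqrt{8q}$.

\head{Construction of the instance.}
Set
\[
k=\lceil w^2+\sqrt{2\gamma}\,z\rceil,\qquad M=\big\lfloor Tk/n-(1+\kappa)\sqrt{2f}\,z\big\rfloor,\qquad r=\lceil n/w^2\rceil .
\]
Then $M=(f+o(1))w^2$. Demand equals $1$ with probability $w^2/n$, equals $M$ with probability $1/n$, and is zero otherwise. Let $b_t\equiv1$, let $h_t=1/(2n)$ for $t\le T-r$, and let $h_t=1$ in the last $r$ periods.

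\head{The bad samples.}
Consider the event that exactly $k$ observations equal $1$ and exactly one equals $M$. By \eqref{eq:binom}, the first requirement has probability $n^{-\gamma+o(1)}$. Given the first, the second has probability tending to $1/e$. Assume this event from now on.

\head{SAA orders up to $M$.}
Write $D_t=D_t^{\hat F}$. For $j<M$ we have $\hat F(j)\le1-1/n$. So for $t\le T-r$, \eqref{eq:D} gives
\begin{equation}\label{eq:drift}
D_t(j)\le-\frac1{2n}+\EE_{\hat F}\big[\one\{d_t\le j\}(D_{t+1}(j-d_t))_+\big].
\end{equation}
Lemma~\ref{lem:unit} gives $D_{T-r+1}\le r$. Iterate \eqref{eq:drift} from $t=T-r$ down to $t=r+1$, dropping the negative term. For all $j<M$ this yields
\[
D_{r+1}(j)\le r\,\PP_{\hat F}(S_{T-2r}\le j)\le r\,\PP\big(\mathrm{Bin}(T-2r,k/n)\le M\big).
\]
This binomial has mean $Tk/n-O(1)$. By \eqref{eq:binom}, the right side is $n^{1-(1+\kappa)^2+o(1)}\le n^{-\kappa}$.

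For $t\le r$, \eqref{eq:drift} gives $\max_jD_t(j)\le\max_j(D_{t+1}(j))_+-1/(2n)$. Since $(r-1)/(2n)>n^{-\kappa}$, we get $\max_jD_2(j)\le0$, and then $\max_jD_1(j)<0$. Hence $s_1=M$.

\head{The true cost.}
If $d_{1:T}\le M-1$, then at least one unit is held through the last $r$ periods, whatever is ordered later. We have
\[
\PP_F(d_{1:T}\le M-1)=(1-1/n)^T\,\PP\big(\mathrm{Bin}(T,w^2/(n-1))\le M-1\big).
\]
The first factor tends to $e^{-f}$. The difference between $M-1$ and the mean of the binomial is
\[
\big(f\sqrt{2\gamma}-(1+\kappa)\sqrt{2f}+o(1)\big)z=-\sqrt{2f}\,\big(1+\kappa-\sqrt{\gamma f}+o(1)\big)z .
\]
By \eqref{eq:binom}, $C_F^{\hat\pi}(0)\ge n^{1-(1+\kappa-\sqrt{\gamma f})_+^2+o(1)}$. This is a positive power of $n$, because $\kappa<\sqrt{\gamma f}$. Never ordering costs $T\mu=O(w^2)$, so the optimal cost is negligible in comparison. Dividing by $MT=n^{1+o(1)}$ proves the proposition.\qed

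\end{document}
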